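# Overlapping and nonoverlapping models below the spectral threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the overlapping and nonoverlapping model, $n_r$ row nodes have mixed memberships in $K_r$ communities, and $n_c$ column nodes are pure members of $K_c\ge K_r$ communities. Let $\rho$ be the edge density, $\sigma$ the smallest singular value of the normalized connectivity matrix, and $\delta$ the smallest distance between its columns. Existing guarantees for the memberships need $\sigma$ to exceed a spectral threshold. We show that pure, separated columns remove this need.

Assume that the numbers of communities are bounded, that each community has a constant fraction of pure nodes, that $\sigma$ and $\delta$ are at most a small constant, and that $\rho\sqrt{n_rn_c}\ge\log\min(n_r,n_c)$. For $K_r\geq 2$, the minimax squared error of the row memberships is, in probability, of order

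$$
\min\left\{1,\ \frac{1}{\rho n_c\sigma^2\,\min\{1,\ \rho n_r\sigma^2+(\rho n_r\delta^2)^{K_c-1}\}}\right\}.
$$

We also determine, up to constants, when $K_r$ can be estimated and, for $n_r\le n_c$, when $K_c$ can be estimated. All these limits are attained in polynomial time without knowing $\rho$, $\sigma$ or $\delta$. The gain in membership estimation can disappear if the column nodes may also overlap.

## 1 Introduction

The stochastic blockmodel (Holland et al., 1983) gives each node one community, and the mixed membership blockmodel (Airoldi et al., 2008) gives it a probability vector over communities. Their directed versions are the stochastic co-blockmodel (ScBM) of Rohe et al. (2016) and the DiMMSB of Qing and Wang (2021). Qing (2021) placed the overlapping and nonoverlapping model (ONM) between the two: rows overlap and columns do not. That paper fits ONM by a singular value decomposition, takes $K_r$ and $K_c$ as known, and leaves their estimation open. Its bound for the row memberships is the one for DiMMSB, so it draws no statistical benefit from the purity of the columns. We ask how large this benefit can be.

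The benchmark is the *spectral threshold* $\rho\sqrt{n_rn_c}\,\sigma^2\asymp1$, at which the weakest signal eigenvalue of the Gram matrix meets the noise. Qing (2021) assumes the stronger condition $\rho\min(n_r,n_c)\sigma^2\gtrsim\log(n_r+n_c)$. Work on unbalanced matrices and bipartite graphs approaches the threshold from above (Florescu and Perkins, 2016; Cai and Zhang, 2018; Ndaoud et al., 2022; Braun and Tyagi, 2022). The theory of mixed membership estimation likewise requires every signal eigenvalue to dominate the noise (Mao et al., 2021; Ke and Wang, 2025). For the number of communities in undirected networks, Jin et al. (2023) show that such a condition is necessary in the worst case. Yang et al. (2026) estimate both numbers under ScBM and allow them to grow, but assume that $\sigma$ is bounded away from zero and that $\rho\min(n_r,n_c)\to\infty$.

This paper makes three contributions, all under the assumptions listed in the abstract.

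- We find the minimax rate for the row memberships at every aspect ratio (Theorem 4). The number of *column* communities enters as an exponent. When $n_c\gg n_r$, consistent estimation can be possible polynomially far below the spectral threshold, even if the columns cannot be clustered. This can fail when the columns overlap (Proposition 5).
- We find the threshold for estimating $K_r$ at every aspect ratio (Theorem 6). In an $n\times n$ network with constant $\delta$, the smallest admissible $\sigma$ is $n^{-1/4}$ times the spectral one.
- We find the threshold for estimating $K_c$ when $n_r\le n_c$ (Theorem 7).

The mechanism is that pure column nodes occupy only $K_c$ points. If the strong singular directions separate these points, then the weak directions are polynomials in the strong ones, and we can use noisy versions of these polynomials.

Several ingredients have earlier sources. Clustering without a spectral gap is studied by Löffler et al. (2021). Products of conditionally independent views are used to identify and count mixture components by Allman et al. (2009), Kasahara and Shimotsu (2014) and Bhaskara et al. (2014). Exponents that depend on the number of components, and the moment matching behind them, are known for mixtures (Heinrich and Kahn, 2018). The closest such work is Doss et al. (2023), who combine a spectral projection with moments to estimate a Gaussian mixing distribution. Our Theorem 7 is a network counterpart of that theory. Theorems 4 and 6 concern the directions that such a projection discards. Bardone and Goldt (2024) observe, for neural networks, that dependence between latent variables makes a hard direction easier to learn.

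***Notations.*** We write $[k]=\{1,\dots,k\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. For a matrix $M$, $M'$ is its transpose, $\sigma_i(M)$ its $i$-th singular value, $\|M\|$ and $\|M\|_F$ its spectral and Frobenius norms, and $M(\mathcal R,\mathcal C)$ a submatrix. The $e_k$ are coordinate vectors and $\mathbf 1$ is the all-ones vector. We fix an integer $K\ge2$, a number $\beta\in(0,4^{-K}]$ and an error probability $\epsilon\in(0,1/4]$. The positive constants $c,C,c_0,C_*,N_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(K,\beta,\epsilon)$.

## 2 The overlapping and nonoverlapping model

Let the rows of $\Pi_r\in\mathbb R^{n_r\times K_r}$ be probability vectors. Let $\ell(j)\in[K_c]$ be the label of column node $j$, and let $\Pi_c$ have rows $e_{\ell(j)}'$. For $\rho\in(0,1]$ and $\tilde P\in[0,1]^{K_r\times K_c}$, ONM generates independent entries

$$
A(i,j)\sim\mathrm{Bernoulli}(\Omega(i,j)),\qquad \Omega=\rho\,\Pi_r\tilde P\,\Pi_c'.
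$$

**Definition 1.** For $\sigma,\delta>0$, let $\mathcal F(\sigma,\delta)$ be the set of parameters $(K_r,K_c,\tilde P,\Pi_r,\Pi_c)$ such that:

- (C1) $1\le K_r\le K_c\le K$, and the largest entry of $\tilde P$ is at least $1/2$.
- (C2) For each $k\in[K_r]$, at least $\beta n_r$ rows of $\Pi_r$ equal $e_k'$. Each column community has at least $\beta n_c$ nodes.
- (C3) $\sigma_{K_r}(\tilde P)\ge\sigma$, and $\|\tilde P(e_k-e_l)\|\ge\delta$ for all $k\ne l$.

Let $\mathcal F_{K_r,K_c}(\sigma,\delta)$ be the subset with the given numbers of communities.

In this class, $K_r$ is the rank of $\Omega$ and $K_c$ is its number of distinct columns. Set

$$
\Delta=\rho\sqrt{n_rn_c},\qquad s=\rho n_r\sigma^2,\qquad t=\rho n_r\delta^2 .
$$

Thus $s$ measures what one column reveals about the weakest direction, and $t$ measures what it reveals about the closest pair of labels. The spectral threshold is $\Delta\sigma^2\asymp1$. The following assumption is in force throughout.

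**Assumption 2.** $n_r\wedge n_c\ge N_0$ for a large constant $N_0$, and $\Delta\ge\log(n_r\wedge n_c)$.

### 2.1 A lifted algorithm for fitting ONM

For any matrix $Q$ with $n_c$ rows, $\Omega Q=\Pi_r(\rho\tilde P\Pi_c'Q)$. Hence the rows of $\Omega Q$ lie in a simplex, with barycentric coordinates $\Pi_r$. In the ideal case, $Q$ is an orthonormal basis of the range of $\Pi_c$. Then $AQ$ keeps all of the signal and only $K_c$ dimensions of the noise.

In the real case, it is enough that $Q$ has boundedly many columns and that its range correlates with every relevant vector in the range of $\Pi_c$. We build $Q$ from products of independent low-dimensional views of each column. Put $L=2^{K-1}-1$ and $D=(K+1)^L$.

**Algorithm 1 (Lifting).** *Input:* $A$ and $K$.

1. Assign the rows to blocks $\mathcal R_1,\dots,\mathcal R_5$ and the columns to blocks $\mathcal C_1,\dots,\mathcal C_4$, independently and uniformly. Perform steps 2–4 for $f=1,2$.
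2. Compute a matrix $\hat U$ as follows.
   - If $n_r\le n_c$, let $\hat U$ hold the top $K$ left singular vectors of $A(\mathcal R_f,\mathcal C_3)A(\mathcal R_{f+2},\mathcal C_3)'$.
   - Otherwise, let $\hat V$ hold those of $A(\mathcal R_{f+2},\mathcal C_3)'A(\mathcal R_{f+2},\mathcal C_4)$, and let $\hat U$ hold those of $A(\mathcal R_f,\mathcal C_3)\hat V$.
3. Assign the rows of $\mathcal R_f$ independently and uniformly to groups $\mathcal G_1,\dots,\mathcal G_L$. For $j\in\mathcal C_1\cup\mathcal C_2$, set
$$Y_j^{(a)}=\sum_{i\in\mathcal G_a}A(i,j)\hat U(i,:)',\qquad \phi_j=\bigotimes_{a=1}^L\binom{1}{Y_j^{(a)}}\in\mathbb R^D .$$
4. For $b=1,2$, output an orthonormal basis $Q_{fb}$ of the column space of the matrix with rows $\phi_j'$, $j\in\mathcal C_b$.

Let $\mathcal H_f$ be the set of rows outside $\mathcal R_f\cup\mathcal R_{f+2}$. These rows play no part in $Q_{f1}$ and $Q_{f2}$. The sets $\mathcal H_1,\mathcal H_2$ cover all rows and intersect in $\mathcal R_5$.

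**Algorithm 2 (Lifted overlapping and nonoverlapping algorithm, LONA).** *Input:* $A,K,\beta,K_r$.

1. Run Algorithm 1. Perform steps 2–4 for $f=1,2$.
2. Let $X$ be $\sqrt{n_r}$ times the matrix of the top $K_r$ left singular vectors of $A(\mathcal H_f,\mathcal C_1)Q_{f1}$.
3. Form $\tilde X$ by replacing each row of $X$ with the average of its $\lceil\beta n_r/20\rceil$ nearest rows. Apply successive projection (Appendix A) to $\tilde X$, and stack the $K_r$ selected rows in $\hat B$.
4. Project each row of $X\hat B^{-1}$ onto the probability simplex.
5. Permute the columns of the second estimate to best match the first on $\mathcal R_5$, in Frobenius norm. Output $\hat\Pi_r$, using the first estimate on $\mathcal H_1$ and the second elsewhere.

If a step is undefined, LONA returns an arbitrary membership matrix. For fixed $K$, it runs in polynomial time.

### 2.2 Main results for LONA

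All our upper bounds rest on the next lemma.

**Lemma 3 (Lifting).** There is a constant $C_*$ such that, for every parameter in $\mathcal F(\sigma,\delta)$, with probability at least $1-\epsilon/2$, the inequality

$$
\|Q_{fb}'\,\Pi_c(\mathcal C_b,:)\,w\|^2\gtrsim n_c\,\iota\,\|w\|^2,\qquad f,b\in\{1,2\},\tag{1}
$$

holds in each of the following cases.

- (a) $\iota=s\wedge1$ and $w$ is any vector in the row space of $\tilde P$, provided that $\Delta\sigma^2\ge C_*$.
- (b) $\iota=(t\wedge1)^{K_c-1}$ and $w$ is any vector in $\mathbb R^{K_c}$, provided that $n_c\iota\ge C_*$ and that either $\Delta\delta^2\ge C_*$ or $(\Delta\wedge\rho n_c)\sigma^2\ge C_*$.

We use the loss $\mathcal L(\hat\Pi_r)=n_r^{-1}\min_{\mathcal P}\|\hat\Pi_r\mathcal P-\Pi_r\|_F^2$, where $\mathcal P$ ranges over permutation matrices. Define

$$
\iota_*=1\wedge\big(s\vee t^{K_c-1}\big),\qquad \psi=1\wedge\frac1{\rho n_c\sigma^2\,\iota_*}.
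$$

**Theorem 4 (Minimax rate).** Let $2\le K_r\le K_c\le K$, and suppose Assumption 2 holds.

- (a) For every parameter in $\mathcal F_{K_r,K_c}(\sigma,\delta)$, LONA satisfies $\mathcal L(\hat\Pi_r)\le C\psi$ with probability at least $1-\epsilon$.
- (b) If $\sigma,\delta\le c_0$, then every estimator has $\mathcal L\ge c\psi$ with probability at least $1/3$ at some parameter in $\mathcal F_{K_r,K_c}(\sigma,\delta)$.

When $\delta\le\sigma$, we have $\iota_*=s\wedge1$, and consistency requires $\Delta\sigma^2\to\infty$. So the spectral threshold is the correct limit when nothing more is known about the columns. When $t\gtrsim1$, consistency requires only $\rho n_c\sigma^2\to\infty$. This is a weaker condition exactly when $n_c\gg n_r$.

Separation alone does not give the improvement. The column nodes must also be pure.

**Proposition 5.** Let $K\ge4$ and $\sigma,\delta\le c_0$. Enlarge $\mathcal F_{4,4}(\sigma,\delta)$ by allowing the rows of $\Pi_c$ to be probability vectors, with at least $\beta n_c$ pure nodes in each column community. Over this class, Theorem 4(b) holds with $\iota_*$ replaced by $s\wedge1$, whatever the value of $\delta$.

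## 3 Estimating the numbers of communities

### 3.1 A lifted algorithm for estimating $K_r$ and $K_c$

Two disjoint sets of columns share only the row memberships. Two disjoint sets of rows share only the column labels. Each number of communities is therefore the rank of a cross-product matrix, up to noise.

**Algorithm 3.** *Input:* $A$, $K$ and a sufficiently large constant $\lambda=\lambda(K,\beta,\epsilon)$.

1. Run Algorithm 1. Let $\hat\rho$ be the average entry of $A$, and set $Z_b=A(\mathcal H_1,\mathcal C_b)Q_{1b}$ for $b=1,2$.
2. Let $\hat K_r$ be the number of singular values of $Z_1'Z_2$ above $\lambda\hat\rho\sqrt{n_r}$.
3. Let $\hat K_c$ be the number of singular values of $Q_{11}'Q_{21}$ above $\lambda/\sqrt{n_c}$.

### 3.2 Main results for Algorithm 3

Define

$$
\omega_k=\sqrt{n_c}\,(t\wedge1)^{k-1},\qquad \Gamma_k=\Delta\sigma^2\vee\big(\Delta\delta^2\wedge\Delta\sigma^2\omega_k\big).
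$$

Both are nonincreasing in $k$. Hence the sufficient conditions below hold throughout $\mathcal F(\sigma,\delta)$ once they hold with $K$ in place of $K_c$.

**Theorem 6 (Row communities).** Suppose Assumption 2 holds.

- (a) For every parameter in $\mathcal F(\sigma,\delta)$, $\mathbb P(\hat K_r\le K_r)\ge1-\epsilon$. If $\Gamma_{K_c}\ge C$, then $\mathbb P(\hat K_r=K_r)\ge1-\epsilon$.
- (b) If $\sigma,\delta\le c_0$ and $\Gamma_K\le c$, then every estimator of $K_r$ errs with probability at least $1/3$ at some parameter in $\mathcal F(\sigma,\delta)$.

**Theorem 7 (Column communities).** Suppose Assumption 2 holds.

- (a) For every parameter in $\mathcal F(\sigma,\delta)$, $\mathbb P(\hat K_c\le K_c)\ge1-\epsilon$. If $\omega_{K_c}\ge C$, and either $\Delta\delta^2\ge C$ or $(\Delta\wedge\rho n_c)\sigma^2\ge C$, then $\mathbb P(\hat K_c=K_c)\ge1-\epsilon$.
- (b) If $\sigma,\delta\le c_0$, and either $\omega_K\le c$ or $\Delta(\sigma\vee\delta)^2\le c$, then every estimator of $K_c$ errs with probability at least $1/3$ at some parameter in $\mathcal F(\sigma,\delta)$.

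When $n_r\le n_c$, we have $\Delta\le\rho n_c$, so the two parts of Theorem 7 match. When $n_r\gg n_c$, they leave a gap in the region where $\Delta\delta^2\lesssim1$ and $\rho n_c\sigma^2\lesssim1\lesssim\Delta\sigma^2$.

## 4 Examples

The following are consequences of the theorems. No simulations are reported.

*Example 1: square networks.* Let $n_r=n_c=n$ and $d=\rho n\ge\log n$. If $\delta$ is a small constant, the threshold for estimating $K_r$ is $d\sigma^2\asymp n^{-1/2}$. There the weakest singular value of $\Omega$ can be as small as $n^{-1/4}\sqrt d$, while the noise level is $\sqrt d$. If instead $\sigma$ is a small constant, the threshold for estimating $K_c$ is $d\delta^2\asymp n^{-1/(2K-2)}$.

*Example 2: bounded column degrees.* Let $n_c=n_r^3$ and $\rho=1/n_r$, and let $\delta$ be a small constant. A constant fraction of the columns are isolated, so the columns cannot be clustered consistently. Still, $\psi\asymp1\wedge(n_r\sigma)^{-2}$. The memberships can be estimated once $\sigma\gg n_r^{-1}$, whereas the spectral threshold is $\sigma\asymp n_r^{-1/2}$.

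*Example 3: vanishing column degrees.* Let $d=\rho n_r<1$, let $\delta$ be a small constant, and let $\sigma^2\le d^{K_c-2}$. Then $\psi\asymp1\wedge(\rho n_c\sigma^2d^{K_c-1})^{-1}$. In this range, each additional column community costs a factor $d$ in effective sample size.

## 5 Discussions

The nonoverlapping side of ONM was introduced to obtain identifiability with $K_r<K_c$. Our results show that it also changes what can be learned about the overlapping side. The minimax limits depend on both $\sigma$ and $\delta$, and the smallest singular value alone does not determine them.

Some restrictions remain. Our thresholds are sharp only up to constants. The feature dimension $D$ is doubly exponential in $K$, so the algorithms would need a smaller feature set to be practical. We also use a constant fraction of pure row nodes. We have not treated growing $K$ or degree correction, and the gap noted after Theorem 7 is open.

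## Appendix A Successive projection

Successive projection repeats the following step $r$ times: select the row of largest norm, and project all rows onto its orthogonal complement. It returns the selected rows of the original matrix. We use this guarantee.

**Lemma 8** (Gillis and Vavasis, 2014, Theorem 3). Let $B\in\mathbb R^{r\times r}$ have condition number $\kappa<\infty$. Let the rows of $\tilde\Pi$ be probability vectors that include $e_1',\dots,e_r'$. Suppose every row of $\tilde X-\tilde\Pi B$ has norm at most $\xi\le c\,\sigma_r(B)/(\sqrt r\kappa^2)$. Then, after reordering, the selected rows of $\tilde X$ are within $C\kappa^2\xi$ of the rows of $B$.

Averaging points before selecting vertices follows Bhattacharyya and Kannan (2020) and Jin et al. (2024).

## Appendix B Proof of Lemma 3

In the appendices, $m=n_r$, $n=n_c$, $E=A-\Omega$, $\Pi_{\mathcal R}=\Pi_r(\mathcal R,:)$ and $\Pi_{\mathcal C}=\Pi_c(\mathcal C,:)$. We call an event *likely* if a suitable choice of constants gives it probability at least $1-\epsilon/100$. This appendix uses fewer than 50 such events, and so does Appendix C. Their constants are fixed first, then $\lambda$, then the constants in the hypotheses, and finally $N_0$.

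By Hoeffding's inequality, the following is likely. Every row block has at least $\beta m/10$ pure nodes of each community, and every column block has at least $\beta n/8$ nodes of each community. We condition on such blocks. For every nonempty union $\mathcal R$ of row blocks, every column block $\mathcal C$ and all $x$,

$$
\|\Pi_{\mathcal R}x\|^2\asymp m\|x\|^2,\qquad\|\Pi_{\mathcal C}x\|^2\asymp n\|x\|^2.\tag{2}
$$

Let $E_0$ be a submatrix of $E$. If $U$ and $V$ have $a$ and $b$ orthonormal columns and are independent of $E_0$, then

$$
\mathbb E\|U'E_0V\|_F^2\le\rho ab.\tag{3}
$$

### B.1 A subspace estimate without a spectral gap

In this subsection only, $m\le n$ denote the smaller and the larger of $n_r,n_c$. Let $A_a=\Omega_a+E_a$, $a=1,2$, be independent matrices with independent Bernoulli entries of mean at most $\rho$, where $\Omega_a=\mathbb EA_a$. Each has at most $m$ rows, and they have the same number, at most $n$, of columns.

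**Lemma 9.** $\mathbb E\|E_1E_2'\|\lesssim\Delta$.

*Proof.* We adapt the comparison method of Bandeira and van Handel (2016). By Jensen's inequality, we may replace $E_a$ by $X_a=E_a-E_a^*$, where $E_a^*$ is an independent copy. The entries of $X_a$ are symmetric, and their even moments of positive order are at most $2\rho$.

Let $p=\lceil\log m\rceil$. Expand $\mathbb E\operatorname{tr}(X_1X_2'X_2X_1')^p$ over closed walks of length $4p$. Only walks that use every edge an even number of times contribute. Group them by shape, that is, up to relabelling within each of the two row sets and within the column set.

Suppose a shape has $a$ distinct rows, $b$ distinct columns and $e$ distinct edges. Then $e\le2p$, and $e\ge a+b-1$ by connectedness. Also $e\ge2b$, since every visited column is joined to both row sets. Each of the three sets has at most $p$ visited vertices. Put $d=\rho m\vee p$, so that $\rho\le d/m\le1$. The shape contributes at most $4^p$ times

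$$
m^an^b\rho^e=m^{a-b}\Delta^{2b}\rho^{e-2b}\le m^{a-b}\Delta^{2b}(d/m)^{a-b-1}\le m\,d^a(\Delta^2/d)^b .
$$

Let $G_1,G_2$ be independent standard Gaussian matrices with $m_0=\lceil d\rceil+p$ rows and $\lceil\Delta^2/d\rceil+p$ columns. In the corresponding trace for $G_1,G_2$, the same shape contributes at least $d^a(\Delta^2/d)^b$. Hence

$$
\mathbb E\|X_1X_2'\|^{2p}\le4^pm\,m_0\,\mathbb E\|G_1G_2'\|^{2p}.
$$

Let $W$ be an orthonormal basis of the row space of $G_2$. Then $\|G_1G_2'\|\le\|G_1W\|\,\|G_2\|$. Given $G_2$, the matrix $G_1W$ is standard Gaussian of size at most $m_0\times m_0$. The spectral norm of an $a\times b$ standard Gaussian matrix has $L^{2p}$ norm $\lesssim\sqrt a+\sqrt b+\sqrt p$. Since $(mm_0)^{1/(2p)}\lesssim1$, we obtain

$$
\mathbb E\|X_1X_2'\|\lesssim\sqrt d\,(\sqrt d+\Delta/\sqrt d)=d+\Delta .
$$

Finally $d\lesssim\Delta$, because $\rho m\le\Delta$ and $\log m\le\Delta$. ∎

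**Lemma 10.** Suppose $\operatorname{rank}\Omega_2\le K$ and $\|\Omega_1z\|\lesssim\|\Omega_2z\|$ for all $z$. Let $\hat U$ hold the top $K$ left singular vectors of $A_1A_2'$, and let $J=I-\hat U\hat U'$. Then $\|J\Omega_1\|^2\lesssim\Delta$ is likely.

*Proof.* Let $V$ be an orthonormal basis of the row space of $\Omega_2$, which contains that of $\Omega_1$. Write $M_a=\Omega_aV$, $F_a=E_aV$ and $X_a=M_a+F_a$. Then $A_1A_2'-X_1X_2'=E_1E_2'-F_1F_2'$. By Lemma 9, (3) and Markov's inequality, for $\tau=C\sqrt\Delta$ it is likely that

$$
\|A_1A_2'-X_1X_2'\|\le\tau^2,\qquad\|F_1\|,\|F_2\|\le\tau/2 .
$$

As $X_1X_2'$ has rank at most $K$, we get $\|JA_1A_2'\|\le\tau^2$, and so $\|JX_1X_2'\|\le2\tau^2$.

Split a unit vector as $v=v_0+v_1$, along the right singular vectors of $M_2$ with singular values below $\tau$ and at least $\tau$, respectively. Then $\|M_1v_0\|\lesssim\tau$, and $v_1=M_2'w$ with $\|w\|\le1/\tau$. Thus $\|F_2'w\|\le1/2$ and $\|X_2'w\|\le3/2$. The identity

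$$
JM_1v_1=JX_1X_2'w-JF_1X_2'w-JM_1F_2'w
$$

gives $\|JM_1v\|\le C\tau+\|JM_1\|/2$. Maximizing over $v$ yields $\|J\Omega_1\|=\|JM_1\|\lesssim\tau$. ∎

### B.2 The geometry of the views

Fix $f$ and write $\mathcal R=\mathcal R_f$. Define

$$
\mu^{(a)}=\sqrt\rho\sum_{i\in\mathcal G_a}\hat U(i,:)'\,\Pi_r(i,:)\tilde P,\qquad\mu=\sum_a\mu^{(a)}=\sqrt\rho\,\hat U'\Pi_{\mathcal R}\tilde P .
$$

**Lemma 11.** On the intersection of at most three likely events, the following holds for all $\nu>0$ with $\Delta\nu^2\ge C$ and all $v\ne0$ with $\|\tilde Pv\|\ge\nu\|v\|$:

$$
\|\mu v\|^2\gtrsim(1\wedge\rho n\nu^2)\,\rho m\|\tilde Pv\|^2\ge(1\wedge\rho m\nu^2)\|v\|^2,\tag{4}
$$

and $\|\mu^{(a)}v\|\asymp\|\mu v\|$ for every $a\in[L]$.

*Proof.* Let $\Omega_0=\Omega(\mathcal R,\mathcal C_3)$ and $x=\Pi_{\mathcal R}\tilde Pv/\|\Pi_{\mathcal R}\tilde Pv\|$. Then $x=\Omega_0z$, where

$$
z=\frac{\Pi_{\mathcal C_3}(\Pi_{\mathcal C_3}'\Pi_{\mathcal C_3})^{-1}v}{\rho\|\Pi_{\mathcal R}\tilde Pv\|},\qquad\|z\|^2\lesssim\frac1{\Delta^2\nu^2}.
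$$

So $\Delta\|z\|^2$ is smaller than any prescribed constant when $C$ is large. In both cases below, the hypotheses of Lemma 10 follow from (2).

If $m\le n$, Lemma 10 gives $\|(I-\hat U\hat U')x\|\le1/2$, and so $\|\hat U'x\|^2\ge3/4$.

If $m>n$, Lemma 10 applied to the transposed blocks gives $\|\Omega(\mathcal R_{f+2},\mathcal C_3)(I-\hat V\hat V')\|^2\lesssim\Delta$. By (2), the same bound holds for $\Omega_0$. Put $E_0=E(\mathcal R,\mathcal C_3)$, which is independent of $\hat V$. The vector

$$
y=A(\mathcal R,\mathcal C_3)\hat V\hat V'z=x-\Omega_0(I-\hat V\hat V')z+E_0\hat V\hat V'z
$$

lies in the range of $\hat U$, and its middle term has norm at most $1/4$. Let $U$ be an orthonormal basis of the range of $\Pi_{\mathcal R}$. By (3), it is likely that $\|E_0\hat V\|^2\lesssim\rho m$ and $\|U'E_0\hat V\|^2\lesssim\rho\le\Delta$. Then $\langle x,y\rangle\ge1/2$ and $\|y\|^2\lesssim1+1/(\rho n\nu^2)$. Hence $\|\hat U'x\|^2\ge\langle x,y\rangle^2/\|y\|^2\gtrsim1\wedge\rho n\nu^2$.

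This proves the first inequality in (4). The second follows from $\rho n\nu^2\cdot\rho m\nu^2=(\Delta\nu^2)^2\ge1$.

Finally, $\mu^{(a)}-\mu/L=\sqrt\rho\,W_a\tilde P$, where

$$
W_a=\sum_{i\in\mathcal R}\big(1_{\{i\in\mathcal G_a\}}-1/L\big)\hat U(i,:)'\,\Pi_r(i,:).
$$

The groups are independent of $\hat U$, so $\mathbb E\|W_a\|_F^2\le K$. It is therefore likely that $\|(\mu^{(a)}-\mu/L)v\|^2\lesssim\rho\|\tilde Pv\|^2$ for all $a$ and $v$. Since $m(1\wedge\rho n\nu^2)\ge m\wedge n\ge N_0$, (4) shows that this is at most $\|\mu v\|^2/(4L^2)$. ∎

### B.3 Interpolation by products of views

Condition on $\hat U$ and the groups. For $j\in\mathcal C_1\cup\mathcal C_2$, the vectors $\bar Y_j^{(a)}=Y_j^{(a)}/\sqrt\rho$ are independent over $j$ and $a$. If $\ell(j)=l$, then $\bar Y_j^{(a)}$ has mean $\mu_l^{(a)}=\mu^{(a)}e_l$. Its covariance is at most $I$, and so is that of $\sum_a\bar Y_j^{(a)}$. Write $\mathbb E_l$ for the expectation over a column with label $l$. A *feature* is a linear functional of $\phi_j$, that is, a function that is affine in each view.

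**Lemma 12.** Suppose $d_{kl}=\|\mu(e_k-e_l)\|>0$ and $\|\mu_k^{(a)}-\mu_l^{(a)}\|\asymp d_{kl}$ for all $k\ne l$ and all $a$. Then for each $k$ there is a feature $F_k$ such that, for all $l$,

$$
\mathbb E_lF_k=1_{\{l=k\}},\qquad\mathbb E_lF_k^2\lesssim\prod_{h\ne k}(d_{kh}\wedge1)^{-2}.
$$

*Proof.* Relabel so that $k=K_c$ and $d_h=d_{kh}$ is nondecreasing in $h<K_c$. Define

$$
g_h^{(a)}=\frac{\langle\bar Y^{(a)}-\mu_h^{(a)},\ \mu_k^{(a)}-\mu_h^{(a)}\rangle}{\|\mu_k^{(a)}-\mu_h^{(a)}\|^2}.
$$

Then $\mathbb E_kg_h^{(a)}=1$, $\mathbb E_hg_h^{(a)}=0$ and $\mathbb E_l(g_h^{(a)})^2\lesssim(1+d_{lh}^2)/d_h^2$, where $d_{hh}=0$.

One factor for each $h$ would give the right means, but its variance could be large on distant communities. We therefore repeat the distant factors. Let $q_h=1$ if $d_h<1$, and $q_h=2^{h-1}$ otherwise. Then $\sum_hq_h\le L$. Let $F_k$ be the product, over $h$, of $q_h$ factors $g_h^{(a)}$, with every factor taken from a different view.

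Independence gives the stated means. With $\bar d_h=d_h\vee1$, it also gives

$$
\mathbb E_lF_k^2\lesssim\prod_h(d_h\wedge1)^{-2}\cdot\prod_h\Big(\frac{1+d_{lh}^2}{\bar d_h^2}\Big)^{q_h}.
$$

If $l=k$, the last product is bounded. If $l\ne k$, use $d_{lh}\le d_l+d_h$. A factor with $h>l$ is bounded, a factor with $h<l$ is $\lesssim\bar d_l^{\,2q_h}$, and the factor with $h=l$ equals $\bar d_l^{\,-2q_l}$. Either $\bar d_l=1$, or $q_l=2^{l-1}>\sum_{h<l}q_h$. In both cases the product is bounded. ∎

### B.4 Completion of the proof

In each case of Lemma 3, we find a matrix $W$ with orthonormal columns that span the stated set of vectors $w$, and a vector $F$ of features, such that

$$
\mathbb E_lF=W'e_l,\qquad\mathbb E_l\|F\|^2\lesssim1/\iota\qquad\text{for all }l.\tag{5}
$$

*Case (a).* Let $W$ be an orthonormal basis of the row space of $\tilde P$, so that $\mu=\mu WW'$. By (4) with $\nu=\sigma$, we have $\sigma_{K_r}^2(\mu W)\gtrsim s\wedge1$. Take $F=(\mu W)^+\sum_a\bar Y^{(a)}$, where $+$ denotes the pseudoinverse. Since $ns=\sqrt{mn}\,\Delta\sigma^2$, we also have $n\iota\ge N_0$.

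*Case (b).* If $\Delta\delta^2\ge C_*$, apply Lemma 11 to $v=e_k-e_l$ with $\nu=\delta/\sqrt2$. Otherwise apply it with $\nu=\sigma$ to the projection of $e_k-e_l$ on the row space of $\tilde P$. The projection changes none of $\tilde Pv$, $\mu v$ and $\mu^{(a)}v$, and in this case $\rho n\sigma^2\ge1$. Either way, $d_{kl}^2\gtrsim t\wedge1$ and Lemma 12 applies. Take $W=I$ and $F=(F_1,\dots,F_{K_c})'$.

Now let $\mathcal C=\mathcal C_b$, and let $\Phi$ have as rows the values of $F'$ at the nodes $j\in\mathcal C$. The columns of $\Phi$ lie in the range of $Q_{fb}$. By (5), independence over $j$ and Markov's inequality, it is likely that

$$
\|\Phi\|_F^2\lesssim n/\iota,\qquad\|\Pi_{\mathcal C}'\Phi-\Pi_{\mathcal C}'\Pi_{\mathcal C}W\|_F^2\lesssim n/\iota .
$$

For a unit vector $w=W\alpha$, it follows that $\langle\Pi_{\mathcal C}w,\Phi\alpha\rangle\ge cn-C\sqrt{n/\iota}\gtrsim n$, because $n\iota$ is large. Therefore

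$$
\|Q_{fb}'\Pi_{\mathcal C}w\|\ge\frac{\langle\Pi_{\mathcal C}w,\Phi\alpha\rangle}{\|\Phi\alpha\|}\gtrsim\sqrt{n\iota}.\qquad∎
$$

## Appendix C Proofs of the upper bounds

Let $M_{fb}=\Omega(\mathcal H_f,\mathcal C_b)Q_{fb}=\rho\,\Pi_{\mathcal H_f}\tilde P\,\Pi_{\mathcal C_b}'Q_{fb}$. Whenever (1) holds on the row space of $\tilde P$, (2) and (C3) give

$$
\sigma_{K_r}^2(M_{fb})\gtrsim\Delta^2\sigma^2\iota.\tag{6}
$$

### C.1 Proof of Theorem 4(a)

The loss is at most 2, so we may assume that $\psi$ is below a small constant. Then $\rho n\sigma^2\iota_*=1/\psi$. There are two cases.

- If $\iota_*=s\wedge1$, then $(\Delta\sigma^2)^2=\rho n\sigma^2s\ge1/\psi$, and Lemma 3(a) applies.
- Otherwise $s<\iota_*=(t\wedge1)^{K_c-1}\le t\wedge1$. Then $\sigma<\delta$, so $(\Delta\delta^2)^2=\rho n\delta^2t\ge1/\psi$. Also $n\iota_*\ge1/\psi$, because $\rho\sigma^2\le s<1$. Lemma 3(b) applies.

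Hence (6) holds with $\iota=\iota_*$.

Fix $f$, and write $\mathcal H=\mathcal H_f$, $M=M_{f1}$ and $Z=A(\mathcal H,\mathcal C_1)Q_{f1}$. By (3), $\|Z-M\|^2\lesssim\rho m$ is likely. Let $J$ be the projection onto the orthogonal complement of the range of $X$. As $M$ has rank $K_r$, we have $\|JM\|\le2\|Z-M\|$. The ranges of $M$ and $\Pi_{\mathcal H}$ coincide. So the sine of the largest principal angle between the ranges of $X$ and $\Pi_{\mathcal H}$ is at most $2\|Z-M\|/\sigma_{K_r}(M)\lesssim\sqrt\psi$. Thus, for some orthogonal matrix $O$,

$$
X=\Pi_{\mathcal H}B+\Xi,\qquad B=\sqrt m\,(\Pi_{\mathcal H}'\Pi_{\mathcal H})^{-1/2}O,\qquad\|\Xi\|_F^2\lesssim m\psi .
$$

By (2), all singular values of $B$ are of order 1.

Let $h=\lceil\beta m/20\rceil$ and $\xi=\|\Xi\|_F/\sqrt h\lesssim\sqrt\psi$. By the Cauchy–Schwarz inequality, any average of $h$ rows of $X$ is within $\xi$ of the convex hull of the rows of $B$.

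Each community $k$ has at least $2h$ pure rows in $\mathcal H$, and fewer than $h$ rows of $\Xi$ have norm above $\xi$. So at least $h$ of these pure rows are within $\xi$ of $B(k,:)$. For any one of them, the $h$ nearest rows are within $3\xi$ of $B(k,:)$, and so is their average.

Lemma 8 therefore applies to $\tilde X$ with noise level $3\xi$. It gives $\|\hat B-B\|\lesssim\sqrt\psi$ after reordering. Hence $\|X\hat B^{-1}-\Pi_{\mathcal H}\|_F^2\lesssim m\psi$ up to a column permutation. Projection onto the simplex does not increase this error.

On $\mathcal R_5$, the correct alignment of the two estimates has squared discrepancy $\lesssim m\psi$. Any other alignment has squared discrepancy $\gtrsim m$, because of the pure nodes in $\mathcal R_5$. So step 5 chooses the correct one. ∎

### C.2 Proof of Theorem 6(a)

By (C1) and (C2), $\beta^2\rho/2\le\mathbb E\hat\rho\le\rho$. Since $\rho mn\ge N_0$, Chebyshev's inequality shows that $\hat\rho\asymp\rho$ is likely.

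Let $U$ be an orthonormal basis of the range of $\Pi_{\mathcal H_1}$, and let $N_b=Z_b-M_{1b}$. Then

$$
Z_1'Z_2=(U'Z_1)'(U'Z_2)+N_1'(I-UU')N_2 .
$$

Given $Q_{11}$ and $Q_{12}$, the matrices $N_1,N_2$ are independent. Each of their columns has independent centered entries of variance at most $\rho$. Hence

$$
\mathbb E\|N_1'(I-UU')N_2\|_F^2\le D^2\rho^2\|I-UU'\|_F^2\le D^2\rho^2m .
$$

For large $\lambda$, it is likely that this term has norm below $\lambda\hat\rho\sqrt m$. The other term has rank at most $K_r$, so $\hat K_r\le K_r$.

Now suppose $\Gamma_{K_c}\ge C$.

- If $\Delta\sigma^2\ge C$, use Lemma 3(a). Here $\sqrt n\,\iota\ge1$, because $\sqrt n\,s=\sqrt m\,\Delta\sigma^2$.
- Otherwise $\Delta\delta^2\ge C$ and $\Delta\sigma^2\omega_{K_c}\ge C$. Then $\omega_{K_c}>1$, so $\iota=(t\wedge1)^{K_c-1}$ satisfies $n\iota\ge\sqrt n$, and Lemma 3(b) applies.

In both cases, (6) holds with $\Lambda:=\Delta\sigma^2\sqrt n\,\iota\ge C$. It reads $\sigma_{K_r}^2(M_{1b})\gtrsim\Lambda\rho\sqrt m$. By (3), $\|U'N_b\|^2\lesssim\rho$ is likely. Therefore

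$$
\sigma_{K_r}\big((U'Z_1)'(U'Z_2)\big)\ge\sigma_{K_r}(U'Z_1)\,\sigma_{K_r}(U'Z_2)\gtrsim\Lambda\rho\sqrt m .
$$

For large $C$, this exceeds twice the threshold. Weyl's inequality gives $\hat K_r=K_r$. ∎

### C.3 Proof of Theorem 7(a)

Write $Q_f=Q_{f1}$. Let $V$ be an orthonormal basis of the range of $\Pi_{\mathcal C_1}$, and let $J=I-VV'$. Then

$$
Q_1'Q_2=(V'Q_1)'(V'Q_2)+Q_1'JQ_2 .
$$

Condition on all blocks and groups, and on both matrices $\hat U$. The projections $Q_1Q_1'$ and $Q_2Q_2'$ are then independent. The law of each is invariant under permutations of $\mathcal C_1$ within communities.

Let $\Sigma=\mathbb E\,Q_2Q_2'$. By this invariance, $J\Sigma J$ is block diagonal with blocks $\alpha_k(I-\mathbf 1\mathbf 1'/n_k)$, where $n_k\gtrsim n$ is the size of community $k$ in $\mathcal C_1$. Since $\alpha_k(n_k-1)\le\operatorname{tr}\Sigma\le D$,

$$
\mathbb E\|Q_1'JQ_2\|_F^2=\mathbb E\operatorname{tr}(Q_1'J\Sigma JQ_1)\le D\max_k\alpha_k\lesssim1/n .
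$$

So $\|Q_1'JQ_2\|\le\lambda/\sqrt n$ is likely, and then $\hat K_c\le K_c$.

Under the additional hypotheses, Lemma 3(b) gives $\sigma_{K_c}^2(V'Q_f)\gtrsim(t\wedge1)^{K_c-1}$ for $f=1,2$. The $K_c$-th singular value of $(V'Q_1)'(V'Q_2)$ is then $\gtrsim\omega_{K_c}/\sqrt n$. For large $C$ this exceeds $2\lambda/\sqrt n$, so $\hat K_c=K_c$. ∎

## Appendix D Proofs of the lower bounds

The priors below draw the column nodes independently. Since $\beta\le4^{-K}$ and $m\wedge n\ge N_0$, each prior satisfies (C2) with probability at least $0.99$. We take $c_0$ small enough that all Bernoulli parameters lie in $[\rho/4,3\rho/4]$.

### D.1 Preliminaries

**Lemma 13.** Let $p_1,\dots,p_k$, with $k\le2K$, be product Bernoulli laws on at most $m$ coordinates. Let $p_l$ have parameters $r_{il}=\rho(a_l+\xi_{il})\in[\rho/4,3\rho/4]$. Suppose $|a_l-a_1|\le a$, $|\xi_{il}|\le b$ and $\rho m(a^2+b^2)\lesssim1$. Suppose also that $|\alpha_l|\le1$ and $\sum_l\alpha_la_l^p=0$ for $0\le p<q$, where $1\le q\le2K$. Then

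$$
\sum_x\frac{\big(\sum_l\alpha_lp_l(x)\big)^2}{p_1(x)}\lesssim(\rho ma^2)^q+\rho mb^2 .
$$

*Proof.* Put $z_l(i)=(r_{il}-r_{i1})/\sqrt{r_{i1}(1-r_{i1})}$. Then $\sum_xp_l(x)p_{l'}(x)/p_1(x)=\prod_i(1+z_l(i)z_{l'}(i))$. Expanding over sets $I$ of coordinates, the left side equals

$$
\sum_I\Big(\sum_l\alpha_l\prod_{i\in I}z_l(i)\Big)^2\le\sum_{p\ge0}\frac1{p!}\Big\|\sum_l\alpha_lz_l^{\otimes p}\Big\|^2 .
$$

Write $z_l=(a_l-a_1)\zeta+\zeta_l$, where $\zeta(i)=\rho/\sqrt{r_{i1}(1-r_{i1})}$. Then $\|\zeta\|^2\lesssim\rho m$ and $\|\zeta_l\|^2\lesssim\rho mb^2$.

Both $z_l$ and $(a_l-a_1)\zeta$ have bounded norm, so their $p$-th tensor powers differ by at most $pC^p\|\zeta_l\|$ in norm. These differences contribute $\lesssim\rho mb^2$ to the series. The remaining tensor $\sum_l\alpha_l(a_l-a_1)^p\zeta^{\otimes p}$ vanishes for $p<q$. The terms with $p\ge q$ sum to $\lesssim(\rho ma^2)^q$. ∎

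For $2\le k\le K$ and $0\le\delta_0\le c_0$, define $g,y\in\mathbb R^k$ by

$$
g_l=\tfrac12+\delta_0l,\qquad y_l\propto(-1)^l\binom{k-1}{l-1},\qquad\|y\|=1 .
$$

The vector $y$ is orthogonal to all polynomials in $l$ of degree at most $k-2$. Projecting on $\mathbf 1$ shows that

$$
\|xg+w\|\gtrsim|x|+\|w\|\qquad\text{for all }x\in\mathbb R,\ w\perp\mathbf 1.\tag{7}
$$

Let $\ell$ be uniform on $[k]$. Given $\ell=l$, let $X$ have at most $m$ independent Bernoulli entries with parameters $\rho(g_l+\xi_{il})$, where $|\xi_{il}|\le b$. Then

$$
\mathbb E\big(\mathbb E[y_\ell\mid X]\big)^2\lesssim1\wedge\big((\rho m\delta_0^2)^{k-1}+\rho mb^2\big).\tag{8}
$$

This is trivial if $\rho m(\delta_0\vee b)^2\ge1$. Otherwise the left side equals $k^{-1}\sum_x(\sum_ly_lp_l(x))^2/\sum_lp_l(x)$, and Lemma 13 applies with $q=k-1$. The same argument gives (8) when $g_l$ is replaced by $\frac12+2\delta_0l$.

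### D.2 Proof of Theorem 4(b)

Take $k=K_c$ and $\delta_0=\delta$. Let $v_1=0$, and let $v_2=y,v_3,\dots,v_{K_r}$ be orthonormal vectors orthogonal to $\mathbf 1$. Let $\tilde P$ have rows $(g+bv_a)'$ for $a\in[K_r]$. By (7), $\sigma_{K_r}(\tilde P)\gtrsim b$, so a choice $b=C\sigma$ gives $\sigma_{K_r}(\tilde P)\ge\sigma$. The first row separates the columns by at least $\delta$. Thus (C1) and (C3) hold.

Fix $\lceil\beta m\rceil$ pure rows for each community. Each of the remaining $m_1\ge m/2$ rows has membership $(1-hu_i)e_1+hu_ie_2$, where $h^2=c\psi$. The $u_i\in\{0,1\}$ and the column labels are independent and uniform. Given $u$, the columns of $A$ are i.i.d.

Let $u$ and $\tilde u$ differ only at $i$. Let $X$ be one column with its $i$-th entry removed. It has the same law under $u$ and $\tilde u$. Given $X$, the two Bernoulli parameters of the $i$-th entry differ by $\rho bh\,|\mathbb E[y_\ell\mid X]|$. By the chain rule and (8), the Kullback–Leibler divergence between the two laws of $A$ is

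$$
\lesssim n\rho\sigma^2h^2\,\mathbb E\big(\mathbb E[y_\ell\mid X]\big)^2\lesssim n\rho\sigma^2h^2\iota_*\le c .
$$

For small $c$, their total variation distance is at most $0.1$. By Assouad's argument, any estimator of $u$ makes at least $0.45m_1$ errors in expectation. It therefore makes at least $m_1/10$ errors with probability at least $0.38$.

Given $\hat\Pi_r$, choose the column permutation that fits the fixed pure rows best. Set $\hat u_i=1$ if the second entry of row $i$ then exceeds $h/2$, and $\hat u_i=0$ otherwise. Two different permutations of $\Pi_r$ are at squared distance at least $4\beta m$ on the fixed pure rows. So if $\mathcal L<\beta$, the chosen permutation is the one that attains $\mathcal L$. Each error of $\hat u$ then adds at least $h^2/4$ to $m\mathcal L$.

Hence $\mathcal L\ge\beta\wedge(h^2/80)$ with probability at least $0.38$. Discarding the prior mass outside the class leaves probability above $1/3$. ∎

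### D.3 Proof of Proposition 5

Repeat Section D.2 with $k=K_r=4$ and $y=(0,1,-1,0)'/\sqrt2$. Draw the membership vector $\pi$ of each column as follows. Each of $e_1,\dots,e_4$ has probability $1/8$, and each of $(e_1+e_3)/2$ and $(e_2+e_4)/2$ has probability $1/4$.

Let $x=\sum_ll\,\pi_l\in\{1,2,3,4\}$. Then $\pi'g=\frac12+\delta x$. Checking the four values of $x$ shows that $\mathbb E[\pi'y\mid x]=0$. If $s\le1$, apply Lemma 13 conditionally on $x$, with $a=0$ and $q=1$. Together with Jensen's inequality, this gives

$$
\mathbb E\big(\mathbb E[\pi'y\mid X]\big)^2\le\mathbb E\big(\mathbb E[\pi'y\mid X,x]\big)^2\lesssim s\wedge1 .
$$

The bound is trivial if $s>1$. Using it in place of (8) proves the proposition. ∎

### D.4 Proof of Theorem 6(b)

Let the column labels be independent and uniform on $[k]$. Under $\mathbb P_0$, let $A(i,j)$ have parameter $\rho g_{\ell(j)}$. Under $\mathbb P_1$, let it have parameter $\rho(g_{\ell(j)}+bu_iy_{\ell(j)})$, where the $u_i$ are independent uniform signs and $b\le1/8$.

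**Lemma 14.** Let $\iota_0=(1\wedge\rho m\delta_0^2)^{k-1}$. If $\Delta b^2(1+\sqrt n\,\iota_0)\le c$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.1$.

*Proof.* We first separate the strong and weak signals. Given the labels and signs, draw independent Bernoulli matrices $A^{(1)}$ and $A^{(2)}$ with parameters

$$
\rho\big(\tfrac12+2\delta_0\ell(j)\big)\qquad\text{and}\qquad\rho\big(\tfrac12+2bu_iy_{\ell(j)}\big),
$$

where $b$ is replaced by $0$ under $\mathbb P_0$. Taking each entry from one of the two by a fair coin produces $A$. So it suffices to bound the distance between the two laws of the pair $(A^{(1)},A^{(2)})$.

Let $\pi_l$ be the posterior probability of label $l$ given one column of $A^{(1)}$. By (8), $\kappa=\mathbb E(\sum_l\pi_ly_l)^2\lesssim\iota_0$, and clearly $\kappa\le1$. Let $\Lambda_u$ be the likelihood ratio of one column of the pair, given $u$. Put $\theta=8\rho b^2/(1-\rho/2)\le1$ and $z=\theta\langle u,\tilde u\rangle$. Then

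$$
\mathbb E_0\Lambda_u\Lambda_{\tilde u}=\mathbb E\sum_{l,l'}\pi_l\pi_{l'}\prod_i(1+\theta u_i\tilde u_iy_ly_{l'})\le\mathbb E\sum_{l,l'}\pi_l\pi_{l'}e^{zy_ly_{l'}} .
$$

The right side is at most $1+\kappa z+z^2$ if $|z|\le1$, and at most $e^{|z|}$ always. In both ranges it is at most $e^{\kappa z+2z^2}$.

Let $S$ be a sum of $m$ independent uniform signs. By the Cauchy–Schwarz inequality and the sub-Gaussian bounds for $S$,

$$
1+\chi^2\le\mathbb E\exp(n\kappa\theta S+2n\theta^2S^2)\le\exp(n^2m\kappa^2\theta^2)\,(1-8nm\theta^2)^{-1/4}.
$$

Here $nm\theta^2\lesssim(\Delta b^2)^2$ and $n^2m\kappa^2\theta^2\lesssim(\Delta b^2\sqrt n\,\iota_0)^2$. For small $c$ we get $\chi^2\le0.04$, and hence $\mathrm{TV}\le0.1$. ∎

Under $\mathbb P_0$, $K_r=1$. Under $\mathbb P_1$, $K_r=2$ and $\tilde P$ has rows $(g\pm by)'$. By (7), $\sigma_2(\tilde P)\gtrsim b$. The squared distance between columns $l$ and $l'$ is $2(g_l-g_{l'})^2+2b^2(y_l-y_{l'})^2$. If $\Gamma_K\le c$, one of two cases holds.

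1. $\Delta(\sigma\vee\delta)^2\le c$. Take $k=2$, $\delta_0=0$ and $b=C(\sigma\vee\delta)$. Then $\mathbb P_0$ is the model with $K_r=K_c=1$ and $\tilde P=1/2$, while $\mathbb P_1$ has $K_r=K_c=2$.
2. $\Delta\sigma^2\le c$ and $\Delta\sigma^2\omega_K\le c$. Take $k=K$, $\delta_0=\delta$ and $b=C\sigma$.

In each case, both priors give $\mathcal F(\sigma,\delta)$ probability at least $0.99$, and Lemma 14 applies. Every estimator of $K_r$ therefore has worst-case error probability at least $(1-0.1-0.02)/2>1/3$. ∎

### D.5 Proof of Theorem 7(b)

If $\Delta(\sigma\vee\delta)^2\le c$, use case 1 of Section D.4, in which $K_c$ also differs between the two priors.

Suppose instead that $\omega_K\le c$, so that $t<1$. Take $K_r=1$, and let a column of type $l\in\{0,\dots,2K-2\}$ have edge probability $\rho(\frac12+\delta l)$. The first prior uses the $K-1$ odd types and the second uses the $K$ even types. In each, type $l$ has probability $\binom{2K-2}{l}2^{-(2K-3)}\ge8\beta$. Both priors satisfy (C1) and (C3).

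The two distributions of $l$ have equal moments up to order $2K-3$. The column law under the first prior dominates a constant multiple of $p_1$, the law of type 1. So Lemma 13, with $b=0$ and $q=2K-2$, bounds the $\chi^2$-divergence between the two column laws by $Ct^{2K-2}$.

For $n$ independent columns, the divergence is at most $\exp(C\omega_K^2)-1$. This is below $0.04$ for small $c$. The conclusion follows as in Section D.4. ∎
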